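# How many inhibitory/negative connections does a network need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with a non-decreasing activation and no negative weights cannot approximate XOR. How many negative weights does universal approximation take? We answer this for every non-decreasing activation, continuous or not. If the activation is non-affine and takes infinitely many values, one negative weight in the entire network is enough. Otherwise no bounded number is enough. We then determine what a budget of $k$ negative weights achieves. For an activation with $q$ values, the optimal error on XOR is exactly $1/(2q^k)$, however large the network. For ReLU networks with $s$ units it is $(\Theta(k/s))^{2k}$. For every continuous, piecewise smooth activation other than the convex or concave piecewise affine ones, a single negative weight simulates arbitrary ReLU networks with logarithmic overhead.

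## 1 Introduction

How much inhibition does a network need? Wang et al. [1] approached the role of inhibitory synapses through the functions that a feedforward network can represent. Their main theorem states that networks with non-negative weights and a non-decreasing activation ($\text{DNN}^+$s) are not universal approximators. Such networks preserve order, so their error on XOR is at least $1/2$. They also exhibited a small network in which one sign flip solves the XOR classification problem.

Their theorem thus bounds the required number of negative weights below by one. It leaves open whether that number must grow with the dimension, the accuracy or the complexity of the target. In Boolean circuits, the required number of negations does grow [7].

In this paper we replace the bound by the exact answer for every activation allowed in [1] (Section 3). We then extend the XOR bound from zero to any number $k$ of negative weights, with matching constructions (Section 4). The results for common activations are as follows.

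| Activation | Negative weights needed for universality | Optimal XOR error with $k\ge1$ negative weights and $s$ units |
|---|---|---|
| $q$ values (threshold: $q=2$) | unbounded | tends to exactly $1/(2q^k)$ as $s\to\infty$ |
| ReLU, leaky ReLU | 1 | $(\Theta(k/s))^{2k}$ for $s\ge k$ |
| hard tanh, ReLU6 | 1 | $2^{-\Omega(s)}$, already for $k=1$ |
| sigmoid, tanh, softplus, ELU | 1 | infimum $0$, already for $k=1$, $s=22$ |

We also show that ReLU networks need exactly two negative weights to represent all piecewise affine functions without error. Section 5 treats convolution and pooling. Proofs not given in the text are in the appendix.

## 2 Related works

### 2.1 Monotone networks

Work on non-negative weights has concentrated on the case $k=0$. Daniels and Velikova [2] showed that sigmoidal $\text{DNN}^+$s approximate all continuous order-preserving functions. Mikulincer and Reichman [3] achieved this with three hidden threshold layers. Runje and Shankaranarayana [4] and Sartor et al. [5] obtained such results by combining activations that saturate on different sides. Bakaev et al. [6] showed that ReLU $\text{DNN}^+$s cannot approximate even $\max(x_1,x_2)$.

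### 2.2 Limited negation

Markov [7] determined the number of negations a Boolean circuit needs, and Kochergin and Mikhailovich [8] treated multi-valued logic. Our bound $q^k$ adapts Markov's counting idea to real inputs. Valiant [9] observed that one subtraction suffices in arithmetic circuits. Hundrieser et al. [10] count negative weights in a different model, spiking networks acting on spike trains, where at least two are necessary.

A ReLU network can be written as a difference of two non-negative networks that use max gates [11, 12]. Theorem 4.2 shows that no comparably small decomposition exists without those gates. A signed layer can also be rebuilt from excitatory weights and a shared inhibitory signal [13, 14], a device we use in Lemma A.1.

For familiar activations such as the sigmoid, the sufficiency of one negative weight can be assembled from these ideas. To our knowledge, the classification of all non-decreasing activations and the theorems of Section 4 are new.

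## 3 One negative weight is enough, or no number is

We first show that every continuous function is close to a difference of two $\text{DNN}^+$s. We then ask whether a single connection can carry out the subtraction.

### 3.1 $\text{DNN}^{[k]}$

Throughout, the activation $\phi:\mathbb R\to\mathbb R$ is non-decreasing, and $\Phi$ applies it coordinatewise. We write $x\preceq y$ if $x_i\le y_i$ for all $i$, and $t_+=\max(t,0)$.

**Definition 3.1 ($\text{DNN}^{[k]}$).** A network with $L\ge1$ hidden layers is a map
$$F=A_{L+1}\circ\Phi\circ A_L\circ\dots\circ\Phi\circ A_1,\qquad A_l(y)=W^{(l)}y+b^{(l)}.$$
Its *size* is its number of hidden units. It is a $\text{DNN}^{[k]}$ if the matrices $W^{(l)}$ have at most $k$ negative entries in total. Biases are unrestricted, and $\text{DNN}^+=\text{DNN}^{[0]}$. A class of networks is *universal* if, for all $m,n$ and all compact $K\subset\mathbb R^m$, it approximates every $f\in C(K,\mathbb R^n)$ uniformly.

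**Remark (read-out).** In [1] the activation is also applied to the output, which confines the output to the range of $\phi$. We use the usual affine read-out. The networks of [1] are the case $A_{L+1}=\mathrm{id}$, so all our lower bounds apply to them.

**Remark (wiring).** Composing two networks multiplies the last matrix of one by the first matrix of the other. In our constructions every negative weight joins two hidden units, so composition never duplicates one. Since $\phi$ is monotone, every network is bounded on bounded sets.

**Definition 3.2 (XOR).** As in [1], $\mathrm{XOR}(x)=x_1+x_2-2x_1x_2$ on $[0,1]^2$.

### 3.2 Differences of $\text{DNN}^+$s are dense

Let $\mathcal C$ be the set of continuous functions $\mathbb R^m\to\mathbb R$, for all $m$, that are limits of $\text{DNN}^+$s uniformly on compact sets. Its members preserve order. A *smoothing* of $\phi$ is a convolution $\phi*\rho$, where $\rho\ge0$ is smooth, compactly supported and has integral one.

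**Lemma 3.1 (closure).** *Let $\phi$ be non-constant. Then $\mathcal C$ contains the constants, the coordinate functions and all smoothings of $\phi$. It is closed under non-negative linear combinations, composition and locally uniform limits. If $\phi$ is not convex, then some smoothing is not convex, and likewise for concavity.*

**Lemma 3.2 (differences).** *Let $\phi$ be non-affine and $K\subset\mathbb R^m$ compact. The functions $g-h$ with $g,h\in\mathcal C$ are dense in $C(K,\mathbb R)$.*

For irregular activations we need a larger supply of functions.

**Lemma 3.3 (order-preserving functions).** *If $\phi$ is neither convex nor concave, then $\mathcal C$ contains every continuous order-preserving function.*

The hypothesis is necessary, because a convex (concave) activation makes every $\text{DNN}^+$ convex (concave). Unlike [2–5], the lemma assumes no saturation and gives no bound on depth.

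### 3.3 What one negative weight can carry

A negative weight transmits only the value of one unit. With help from an excitatory path, it can reverse as many signal levels as $\phi$ has values.

**Lemma 3.4 (reversing finitely many levels).** *Suppose $\phi(t_1)<\dots<\phi(t_r)$. Let $y_1<\dots<y_r$ and $\tau_1<\dots<\tau_r$. There are $w>0$ and continuous non-decreasing $e,z,d:\mathbb R\to\mathbb R$ such that*
$$d\Big(\phi\big(z(y_i)-w\,\phi(e(y_i))\big)\Big)=-\tau_i\qquad(1\le i\le r).\tag{1}$$
*The inner $\phi$ is evaluated at $t_i$ and the outer at $t_{r+1-i}$.*

*Proof.* Take $w$ so large that $t_{r+1-i}+w\phi(t_i)$ increases with $i$. Prescribe
$$e(y_i)=t_i,\qquad z(y_i)=t_{r+1-i}+w\phi(t_i),\qquad d(\phi(t_{r+1-i}))=-\tau_i .$$
Each prescription is increasing, so it extends to a continuous non-decreasing function. ∎

**Lemma 3.5 (inverter).** *Suppose $\phi$ takes infinitely many values. For every compact interval $J$ and $\epsilon>0$, there is a $\text{DNN}^{[1]}$ $I$ with $|I(t)+t|<\epsilon$ on $J$. Its negative weight joins two hidden units and is the only non-zero weight leaving its source.*

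With finitely many values there is an obstruction at every $k$.

**Lemma 3.6 (few order reversals).** *Suppose $\phi$ takes $q<\infty$ values. Let $F$ be a scalar $\text{DNN}^{[k]}$, and let $x,v\in\mathbb R^m$ with $v\succeq0$. Then $[0,1]$ can be partitioned into at most $q^k$ intervals on each of which $t\mapsto F(x+tv)$ is non-decreasing.*

### 3.4 The number of negative weights needed for universality

**Theorem 3.7 (main theorem).** *Let $\phi$ be any non-decreasing function.*

1. *If $\phi$ is non-affine and takes infinitely many values, then $\text{DNN}^{[k]}$s are universal if and only if $k\ge1$.*
2. *Otherwise, $\text{DNN}^{[k]}$s are not universal for any $k$: they cannot approximate XOR.*

*Proof.* (1) The failure at $k=0$ is the theorem of [1]. For $k=1$, let $f\in C(K,\mathbb R^n)$ and $\epsilon>0$. By Lemma 3.2 there are $g_i,h_i\in\mathcal C$ with $|f_i-(g_i-h_i)|<\epsilon$ on $K$. Put
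$$h=\sum_j h_j,\qquad \tilde g_i=g_i+\sum_{j\ne i}h_j .$$
These lie in $\mathcal C$, and $g_i-h_i=\tilde g_i-h$. So all outputs subtract the same function.

Choose $\text{DNN}^+$s $G_i$ and $H$ within $\epsilon$ of $\tilde g_i$ and $h$ on $K$. Take $I$ from Lemma 3.5 on an interval containing $H(K)$. Then
$$|f_i-(G_i+I\circ H)|<4\epsilon\quad\text{on }K.$$
Run the $G_i$ and one copy of $I\circ H$ in parallel. Equalize their depths with the one-hidden-layer approximations of the identity from the proof of Lemma 3.1, at arbitrarily small extra error. The resulting network has one negative weight.

(2) If $\phi$ is affine, every network is affine, and XOR is not a limit of affine functions. If $\phi$ takes $q$ values, apply Lemma 3.6 to the segment $(t,1)$, on which $\mathrm{XOR}=1-t$. One of the intervals has length at least $q^{-k}$. For $t<t'$ in it, $F$ does not decrease while XOR drops by $t'-t$. Hence
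$$\sup_{[0,1]^2}|F-\mathrm{XOR}|\ge\frac1{2q^k}.\tag{2}$$
∎

### 3.5 Implication in neuroscience

The universal networks above obey Dale's principle: one unit is inhibitory, it makes one synapse, and all other units are excitatory. For noiseless units with graded responses, representation capacity therefore requires inhibition but does not require much of it. For all-or-none units, (2) shows that finer accuracy demands more inhibitory synapses, and excitatory units cannot substitute for them.

## 4 The price of few negative weights

Let $E(k,s)$ be the infimum of $\sup_{[0,1]^2}|F-\mathrm{XOR}|$ over all $\text{DNN}^{[k]}$s $F$ of size at most $s$. *Piecewise affine* will mean continuous with finitely many affine pieces. There are three regimes.

1. With $q$ activation values, each negative weight supplies one base-$q$ digit of accuracy.
2. With a convex or concave piecewise affine activation, each negative weight does the work of one unconstrained layer.
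3. With any other continuous, piecewise smooth activation, the first negative weight already allows efficient simulation of ReLU networks.

### 4.1 Activations with finitely many values

**Theorem 4.1 (exact error).** *Suppose $\phi$ takes exactly $q$ values, $2\le q<\infty$. For every $k\ge0$,*
$$\inf_s E(k,s)=\frac1{2q^k}.$$
*Among functions on $[0,1]^m$ with $|f(x)-f(y)|\le\|x-y\|_1$, the largest uniform distance to the $\text{DNN}^{[k]}$s is exactly $m/(2q^k)$.*

At $k=0$ this recovers the constant $1/2$ of [1].

### 4.2 ReLU and its relatives

**Theorem 4.2 (size against negative weights).** *Let $\phi$ be piecewise affine with $p\ge1$ breakpoints, and convex or concave. For all $s\ge k\ge1$,*
$$\Big(\frac{k}{6ps}\Big)^{2k}\le E(k,s)\le\Big(\frac{52k}{s}\Big)^{2k}.$$

For fixed $k$, error $\epsilon$ thus takes $\Theta(\epsilon^{-1/(2k)})$ units, with no restriction on depth or on the magnitude of the weights. Every additional negative weight improves the exponent.

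**Theorem 4.3 (exact representation).** *Let $\phi$ be ReLU. Every piecewise affine $f:\mathbb R^m\to\mathbb R$ agrees on $[0,1]^m$ with a $\text{DNN}^{[2]}$. No $\text{DNN}^{[1]}$ agrees with $\min(x_1,x_2)$ on $[0,1]^2$.*

### 4.3 The remaining piecewise smooth activations

**Theorem 4.4 (simulation with one negative weight).** *Let $\phi$ be continuous and $C^2$ outside a finite set. Let $K\subset\mathbb R^m$ be compact. Let $G$ be a ReLU network with weights of any sign, size $s$, $L$ hidden layers, and at most $D$ units per layer, including input and output.*

1. *If $\phi$ is piecewise affine and neither convex nor concave, then $G$ agrees on $K$ with a $\text{DNN}^{[1]}$ of size $3s+2m+2$. Moreover, $E(1,21j+6)\le4^{-j}$ for all $j\ge1$.*
2. *If $\phi$ is not piecewise affine, then for $0<\epsilon<1$ some $\text{DNN}^{[1]}$ of size $O(DL\log(\Lambda/\epsilon))$ is within $\epsilon$ of $G$ on $K$. Here $\Lambda\ge2$ depends only on $G$ and $K$, and the implied constant is absolute. Moreover, $E(1,22)=0$.*

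Theorems 4.2 and 4.4 together cover every continuous non-affine activation that is $C^2$ outside a finite set.

## 5 Extension to convolutional neural networks

### 5.1 Convolution layers

A convolution is an affine map. If a negative kernel entry is counted once for each connection that uses it, a convolutional network is a special case of Definition 3.1. All our lower bounds therefore apply. The upper bounds hold in any architecture that also permits fully connected layers.

### 5.2 Max pooling layers

A maximum of hidden units preserves order and takes values in the range of $\phi$. In the proof of Lemma 3.6, it can be treated as a hidden unit with no negative incoming weight. Theorem 4.1, and the failure of universality for activations with finitely many values, therefore persist under pooling.

The lower bound of Theorem 4.2 does not persist. With max gates, the identity $(g-h)_+=\max(g,h)-h$ postpones every subtraction to the output [11, 12].

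## 6 Conclusion and Discussion

The non-universality theorem of [1] is sharp for every non-affine activation with infinitely many values. For all other non-decreasing activations, it extends to any bounded number of negative weights. Where one negative weight gives universality, further ones can still reduce size, and for ReLU we determined by how much on XOR.

Our lower bounds allow arbitrary real weights. Our constructions can use very large weights and precise cancellation, and Theorem 3.7 makes no claim about depth. A natural next question is how many inhibitory connections are needed when weights are bounded and units are noisy. That setting is closer to the cortex, where inhibition is abundant.

## A Appendix: Proofs

### Proof of Lemma 3.1

Smoothing the activation is an idea from [15]. Cover the support of $\rho$ by consecutive intervals $J_j=[a_j,a_j+\eta]$. The sum $\sum_j(\int_{J_j}\rho)\,\phi(t-a_j)$ is a $\text{DNN}^+$ with one hidden layer. It differs from $\psi=\phi*\rho$ by at most
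$$\eta\|\rho\|_\infty\sum_j\big(\phi(t-a_j)-\phi(t-a_j-\eta)\big).$$
This telescopes to $O(\eta)$, uniformly for bounded $t$. So $\psi\in\mathcal C$.

The function $\psi$ is smooth, non-decreasing and non-constant, so $\psi'(b)>0$ for some $b$. As $\delta\downarrow0$,
$$\frac{\psi(b+\delta t)-\psi(b)}{\delta\psi'(b)}\to t$$
locally uniformly. Thus $\text{DNN}^+$s with one hidden layer approximate the identity. We can therefore equalize depths and form non-negative combinations. Closure under limits is immediate. Closure under composition follows from uniform continuity of the outer function on compact sets.

As the support of $\rho$ shrinks to $0$, the smoothings converge to $\phi$ on its continuity points, which are dense. If all smoothings are convex, then $\phi$ satisfies the convexity inequality on this dense set, so it is locally Lipschitz there. Being monotone, $\phi$ then has no jumps, and so it is convex. The concave case is the same. ∎

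### Proof of Lemma 3.2

The closure $V$ of the differences is a linear subspace of $C(K,\mathbb R)$ containing the constants and coordinates. By Lemma 3.1, some smoothing has $\psi''(b)\ne0$ at some $b$. As in [16], we use the limit
$$\frac{\psi(b+2\delta u)-2\psi(b+\delta u)+\psi(b)}{\delta^2\psi''(b)}\to u^2\qquad(\delta\downarrow0),\tag{3}$$
which is uniform for bounded $u$. It gives $g^2\in V$ for every $g\in\mathcal C$. For $g,h\in\mathcal C$ we then have
$$(g-h)^2=2g^2+2h^2-(g+h)^2\in V.\tag{4}$$
By continuity $V$ is closed under squaring, and by polarization it is an algebra. The Stone–Weierstrass theorem gives $V=C(K,\mathbb R)$. ∎

### Proof of Lemma 3.3

*Step 1: an S-shaped function.* For smooth $\psi$ with $\psi'>0$, put $y=(\psi')^{-1/2}$ and
$$R\psi=\frac{\psi''}{\psi'}=-\frac{2y'}y,\qquad S\psi=\frac{\psi'''}{\psi'}-\frac32(R\psi)^2=-\frac{2y''}y .$$
Here $S$ is the Schwarzian derivative. The classical chain rules are
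$$R(u\circ v)=(Ru\circ v)\,v'+Rv,\qquad S(u\circ v)=(Su\circ v)\,(v')^2+Sv .$$

Add the identity to a non-concave smoothing. This gives $\psi_1\in\mathcal C$ with $\psi_1'>0$, whose function $y$ has $y'(t_0)<0$ for some $t_0$. Since $y>0$ on all of $\mathbb R$, there is a first $t_1>t_0$ with $y'(t_1)=y'(t_0)/2$. The mean value theorem gives $b_1\in(t_0,t_1)$ with $y''(b_1)>0$, and also $y'(b_1)<0$. Thus
$$R\psi_1(b_1)>0,\qquad S\psi_1(b_1)<0.$$
Starting from a non-convex smoothing and moving left, we likewise find $\psi_2\in\mathcal C$ and $b_2$ with $R\psi_2(b_2)<0$ and $S\psi_2(b_2)<0$.

For $w>0$, the function
$$g(t)=\psi_2\big(b_2+w(\psi_1(b_1+t)-\psi_1(b_1))\big)$$
lies in $\mathcal C$ and has $Sg(0)<0$. Choose $w>0$ so that $Rg(0)=w\psi_1'(b_1)R\psi_2(b_2)+R\psi_1(b_1)=0$. Then $g''(0)=0$ and $g'''(0)<0$. Normalize so that $g(0)=0$ and $g'(0)=1$. For some $a>0$, $g$ is strictly convex on $[-a,0]$ and strictly concave on $[0,a]$.

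*Step 2: a step function.* On each of these two intervals, $g(t)/t$ decreases strictly from $1$ as $|t|$ grows. Choose $\lambda>1$ with $\lambda g(t)/t<1$ at $t=\pm a$. The increasing map $\lambda g$ has exactly one fixed point $\beta\in(0,a)$ and exactly one fixed point $\alpha\in(-a,0)$. Its iterates converge to $\beta$ on $(0,a]$ and to $\alpha$ on $[-a,0)$. By monotonicity, the convergence is uniform away from $0$. After rescaling, $\mathcal C$ approximates $\theta(t)=\mathbf 1[t>0]$ uniformly on any compact set avoiding $0$.

*Step 3: interpolation, following [3].* Let $f$ be continuous and order-preserving. Subdivide a cube in $\mathbb R^m$ by a grid $\Gamma$ of mesh $\eta$. On $\Gamma$, $f$ is a constant plus a non-negative combination of indicators of its superlevel sets $U\subset\Gamma$. For $x\in\Gamma$,
$$\mathbf 1_U(x)=\theta\Big(-\tfrac12+\sum_{z\in U}\theta\Big(\tfrac12-m+\sum_{i=1}^m\theta\big(x_i-z_i+\tfrac\eta2\big)\Big)\Big).$$
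No $\theta$ is evaluated at $0$, so some $\tilde f\in\mathcal C$ is within $\epsilon$ of $f$ on $\Gamma$. On each grid cell, both functions lie between their values at the lowest and highest corners. Hence $|f-\tilde f|$ is at most $\epsilon$ plus the oscillation of $f$ on that cell. Let $\eta,\epsilon\to0$. ∎

### Proof of Lemma 3.5

By rescaling, take $J=[0,1]$. Fix an integer $N>1/\epsilon$.

*Case 1: $\phi$ is convex or concave.* Then $\phi$ is locally Lipschitz and non-constant, so $\phi'(b)$ exists and is positive for some $b$. Uniformly for bounded $t$,
$$\frac{\phi\big(b+\phi(b)-\phi(b+\delta t)\big)-\phi(b)}{\delta\,\phi'(b)^2}\to-t\qquad(\delta\downarrow0).\tag{5}$$

*Case 2: $\phi$ is continuous and neither convex nor concave.* Choose $a<a'$ with $\phi(a)<\phi(a')$. Choose $w>0$ and $b$ with $b-w\phi(a)=a'$ and $b-w\phi(a')=a$. Then $\chi(t)=\phi(b-w\phi(t))$ is continuous, non-increasing and non-constant. So there are $t_0<\dots<t_N$ on which $\chi$ is strictly decreasing.

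Take continuous non-decreasing $e,d$ with $e(j/N)=t_j$ and $d(\chi(t_j))=-j/N$. The function $d\circ\chi\circ e$ is non-increasing and equals $-t$ at each $j/N$. It is therefore within $1/N$ of $-t$. By Lemma 3.3 and continuity, we can replace $e$ and $d$ by $\text{DNN}^+$s at arbitrarily small extra error.

*Case 3: $\phi$ has a jump at some point $c$.* Then $\phi$ is neither convex nor concave. As $\delta\downarrow0$, the $\text{DNN}^+$
$$Q_\delta(t)=\sum_{j=0}^N\phi\big(c+\delta(t-j/N)\big)$$
converges uniformly on $[0,1]$. Indeed, its $j$th term tends uniformly to $\phi(c-)$, $\phi(c)$ or $\phi(c+)$ according to the sign of $t-j/N$.

The limit $Q$ is non-decreasing and has finitely many values $y_1<\dots<y_r$. Each level set has diameter at most $1/N$, because $Q(t)<Q(t')$ whenever some $j/N$ lies strictly between $t$ and $t'$. Choose $\tau_i\in Q^{-1}(y_i)$.

The function $\phi$ takes infinitely many values on its continuity points, since otherwise monotonicity would make it a step function with finitely many steps. So we can apply Lemma 3.4 with continuity points $t_1,\dots,t_r$. With $Q(t)$ as input, the left side of (1) is within $1/N$ of $-t$.

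Now replace $Q$ by $Q_\delta$, and replace $e,z,d$ by $\text{DNN}^+$ approximations from Lemma 3.3, with depths equalized. The two explicit copies of $\phi$ in (1) are evaluated arbitrarily near the finitely many continuity points $t_i$. The extra error is therefore uniformly as small as we wish.

In all three cases, the only negative weight joins the two explicit $\phi$-units, and the inner one feeds nothing else. ∎

### Proof of Lemma 3.6

Mark a hidden unit if it has a negative outgoing weight, or if it lies in the first hidden layer and has a negative incoming weight. At most $k$ units are marked. List them as $u_1,u_2,\dots$ in order of layer, and regard all units as functions of $t$.

Suppose $u_1,\dots,u_{i-1}$ are constant on an interval $J$. We claim that $u_i$ is monotone on $J$. If it lies in the first layer, it is $\phi$ of an affine function of $t$, and the claim holds.

Otherwise, each first-layer unit is constant on $J$ or unmarked, hence non-decreasing on $J$. Every negative weight entering a later layer, up to that of $u_i$, multiplies a unit that is constant on $J$. By induction on the layer, all units in those layers are non-decreasing on $J$. This proves the claim.

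Since $u_i$ takes at most $q$ values, $J$ splits into at most $q$ intervals, possibly single points, on which $u_i$ is constant. We end with at most $q^k$ intervals on which all marked units are constant. On each, the same induction shows that $F$ is non-decreasing. ∎

### Proof of Theorem 4.1

The lower bound for XOR is (2). The same argument, applied to $-\sum_ix_i$ on the diagonal, gives $m/(2q^k)$.

For the upper bounds, we show that the distance is at most $1/(2q^k)$ whenever $f=g-h$, where $g,h$ are continuous and order-preserving on the cube and $0\le h\le1$.

Extend $g,h$ to $\mathbb R^m$ by clamping each coordinate to $[0,1]$. Since $\phi$ is discontinuous, Lemma 3.3 gives $\text{DNN}^+$s $G,H$ arbitrarily close to $g,h$ on the cube. After a small increasing affine adjustment, $0\le H<1$ there.

Every network with this activation takes finitely many values. Also, $\phi$ is constant near $-\infty$ and near $+\infty$, with different values. So a constant plus a non-negative combination of steep shifted copies of $\phi$ computes any non-decreasing function on a finite set exactly. In particular, signals can be carried between layers exactly. By Lemma 3.4 with $r=q$, the map $a\mapsto-a$ on $\{0,\dots,q-1\}$ is computed exactly with one negative weight.

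Set $y_0=H$, and for $j=1,\dots,k$ compute
$$a_j=\lfloor qy_{j-1}\rfloor,\qquad y_j=qy_{j-1}+(-a_j)\in[0,1).$$
Each step uses one negative weight, and $H=\sum_jq^{-j}a_j+q^{-k}y_k$. Therefore
$$G+\sum_{j=1}^kq^{-j}(-a_j)-\tfrac12q^{-k}$$
is a $\text{DNN}^{[k]}$ within $\frac12q^{-k}$ of $G-H$.

For XOR, take
$$h=\max\{x_1(2x_2-1)_+,\;x_2(2x_1-1)_+\},\qquad g=\mathrm{XOR}+h=\max\{\mathrm{XOR},x_1,x_2\}.$$
Clearly $h$ preserves order and $0\le h\le1$. If $x_2\le\frac12$, all three terms of $g$ are non-decreasing in $x_1$. If $x_2\ge\frac12$, then $\mathrm{XOR}\le x_2$ and $g=\max(x_1,x_2)$. By symmetry, $g$ preserves order.

For Lipschitz $f$, apply the bound to $f/m$ with $h=\frac1m\sum_ix_i$. ∎

### A lemma for piecewise affine activations

Let $\phi$ be piecewise affine and non-affine, and let $t$ be a bounded signal. If $b$ lies inside a piece of positive slope and $\delta>0$ is small, the unit $\phi(b+\delta t)$ is an increasing affine function of $t$. We call it a *copy* of $t$. If instead $b$ is a breakpoint, with left slope $\alpha\ge0$ and right slope $\alpha+\beta$, then for small $\delta>0$
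$$\beta\,t_+=\frac{\phi(b+\delta t)-\phi(b)}{\delta}+\alpha\cdot(-t).\tag{6}$$

**Lemma A.1.** *For such $\phi$, any affine map on a bounded subset of $\mathbb R^r$ is computed exactly by a network with two hidden layers of $r+1$ units each. Its only negative weight lies between those layers.*

*Proof.* We use the shift of [13, 14]. The first layer copies $y_1,\dots,y_r$ and $\sigma=\sum_iy_i$. The second copies $y_1,\dots,y_r$ and $-\sigma$. For large $M$, all coefficients in
$$Wy=(W+M\mathbf 1\mathbf 1^{\top})y+M(-\sigma)\mathbf 1$$
are non-negative. ∎

### Proof of Theorem 4.2

*Lower bound.* We count pieces along a line as in [17], but pay one factor per negative weight rather than per layer. Let $\phi$ be convex, and restrict the network to the diagonal $(t,t)$.

Let $l_1<\dots<l_j$, with $j\le k$, be the hidden layers that have a negative outgoing weight. Put $l_0=0$. Let $s_i$ be the number of units in layers $l_{i-1}+1,\dots,l_i$.

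Suppose all units up to layer $l_{i-1}$ are affine on an interval $J$. The pre-activations of layer $l_{i-1}+1$ are then affine on $J$, whatever the signs of their weights. The subsequent weights into layers up to $l_i$ are non-negative, and $\phi$ is convex and non-decreasing. So all $s_i$ pre-activations in this block are convex on $J$.

For each such pre-activation $z$ and each breakpoint $b$, the set $\{t\in J:z(t)\le b\}$ is an interval. Cut $J$ at the endpoints of these sets. This gives at most $1+2ps_i$ subintervals, and inside each one every $z$ stays in a single affine piece of $\phi$. By induction on the layer, all units up to layer $l_i$ are affine there.

After $j$ blocks, the inequality of arithmetic and geometric means bounds the number of intervals by
$$\prod_{i\le j}(1+2ps_i)\le(1+2ps/k)^k\le(3ps/k)^k .$$
No hidden layer after $l_j$ has a negative outgoing weight, so $F$ is convex on each interval. One interval has length $\ell\ge(k/(3ps))^k$. At its midpoint, $\mathrm{XOR}(t,t)=2t-2t^2$ exceeds the average of its endpoint values by $\ell^2/2$. The error of $F$ is therefore at least $\ell^2/4\ge(k/(6ps))^{2k}$.

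If $\phi$ is concave, use the line $(t,1-t)$ and superlevel sets. Then $F$ is concave on each interval, while $\mathrm{XOR}=1-2t+2t^2$.

*Upper bound.* We use Yarotsky's construction [18] in base $N$. Let $B(t)=t(1-t)$, and let $B_N$ be its piecewise affine interpolant at the points $i/N$. Let $T$ be the continuous sawtooth with $T(0)=0$ that maps each $[i/N,(i+1)/N]$ affinely onto $[0,1]$. Then $B=B_N+N^{-2}B\circ T$ on $[0,1]$. Iterating,
$$B=\sum_{j=0}^{k-1}N^{-2j}B_N\circ T^{j}+N^{-2k}B\circ T^{k}.$$
We also have
$$\mathrm{XOR}(x)=4B\big(\tfrac{x_1+x_2}2\big)-B(x_1)-B(x_2).$$
Since $0\le B\le\frac14$, dropping the three remainders costs at most $N^{-2k}$.

On $[0,1]$, both $T$ and $B_N$ are linear combinations of $(t-i/N)_+$ for $0\le i<N$. So the truncated sum is a ReLU network with $k$ hidden layers of at most $3N+1$ units, one of which carries the partial sum. Its first weight matrix is non-negative.

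By (6), each ReLU unit $t_+$ is an affine combination of $\phi(b+\delta t)$ and a copy of $t$. This replacement keeps the first matrix non-negative. Apply Lemma A.1 to each of the other $k$ affine maps. The result is a $\text{DNN}^{[k]}$ of size at most $k(18N+8)\le26kN$.

If $s\ge26k$, take $N=\lfloor s/(26k)\rfloor\ge s/(52k)$. If $s<26k$, the claimed bound exceeds $1$ and a constant network suffices. ∎

### Proof of Theorem 4.3

*Two suffice.* Every piecewise affine function is a signed sum of maxima of finitely many affine functions [19]. Hence $f=g-h$, where $g$ and $h$ are each such a maximum.

Lemma A.1 computes $(x,-x)$ with one negative weight. Carry copies of both through the later layers. Every affine function of $x$ is then available with non-negative weights. As in [20], the recursion
$$u_1=0,\qquad u_j=(u_{j-1}+\ell_{j-1}-\ell_j)_+$$
gives $\max(\ell_1,\dots,\ell_j)=u_j+\ell_j$ for affine functions $\ell_i$. Thus $g$ and $h$ need no further negative weight. Lemma A.1 forms $g-h$ with a second one.

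*One does not.* Let $F$ be a $\text{DNN}^{[1]}$. If no negative weight leaves a hidden layer, then $F$ is convex, and $\min(x_1,x_2)$ is not. Otherwise the negative weight leaves some hidden layer $l$, and all weights into layers up to $l$ are non-negative.

We claim that, for all but finitely many $t$, all units in these layers are affine in a two-dimensional neighborhood of $(t,t)$. We argue by induction on the layer. Suppose a pre-activation $z$ is affine near $(t,t)$. Since $z$ preserves order, its gradient there is non-negative. The unit $z_+$ can fail to be affine nearby only if $z(t,t)=0$ and this gradient is non-zero. In that case the non-decreasing function $\tau\mapsto z(\tau,\tau)$ crosses zero strictly at $t$, which happens for at most one $t$. This proves the claim.

Choose a non-exceptional $t\in(0,1)$. Near $(t,t)$, the negative weight multiplies an affine function, so $F$ is convex there. But $\min(x_1,x_2)$ is not convex near any diagonal point. ∎

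### Proof of Theorem 4.4

*(1)* We use the standard dual-rail encoding, which carries each signal together with its negative. Lemma A.1 produces $(x,-x)$ with $2m+2$ units and one negative weight.

Given $(y,-y)$, any affine function $t$ of $y$ and its negative $-t$ are available with non-negative weights. The activation has a breakpoint with $\beta>0$ and another with $\beta<0$. By (6), one unit at each of these breakpoints, together with a copy of $-t$, yields both $t_+$ and $-t_+$ with non-negative weights. So each ReLU unit costs three units.

For XOR, apply this to the ReLU network in the proof of Theorem 4.2 with $N=2$ and $j$ layers. That network has size at most $7j$ and error at most $4^{-j}$.

*(2)* There is a point $b$ near which $\phi$ is $C^2$, with $\phi''(b)\ne0$. Since $\phi'\ge0$ nearby, $\phi'(b)>0$. So (3) holds with $\psi=\phi$, and (5) holds.

Call a network with activation $t^2$ and weights of any sign a *square network*. We claim that a square network with $s'$ hidden units and $n$ outputs is, on $K$, a uniform limit of $\text{DNN}^{[1]}$s of size $6s'+2n+2$.

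Suppose its layer $l$ is approximated arbitrarily well by signed affine functions of layer $l$ of a $\text{DNN}^+$. This is true for the input layer. Separate the positive and negative coefficients, as in [9]. Each pre-activation of layer $l+1$ is then approximated by $g-h$, where $g$ and $h$ are affine in that $\text{DNN}^+$ layer with non-negative weights.

By (3) and the identity in (4), $(g-h)^2$ is approximated arbitrarily well by a signed affine function of the six units
$$\phi(b+i\delta u),\qquad i\in\{1,2\},\quad u\in\{g,\,h,\,g+h\}.$$
These have non-negative incoming weights. We choose $\delta$ after fixing the earlier layers, so that $g$ and $h$ are fixed bounded functions. This completes the induction.

At the output, write the $n$ coordinates as $\tilde g_i-h$ with a common $h$, as in the proof of Theorem 3.7. Two more layers of $n+1$ units invert $h$ by (5) and carry each $\tilde g_i$ by $(\phi(b+\delta t)-\phi(b))/(\delta\phi'(b))\to t$. This proves the claim.

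Since
$$\mathrm{XOR}(x)=(x_1+\tfrac12)^2+(x_2+\tfrac12)^2-(x_1+x_2)^2-\tfrac12,$$
taking $s'=3$ and $n=1$ gives $E(1,22)=0$.

It remains to approximate $G$ by a square network. One layer of two square units computes a product or the identity exactly. For $|t|\le1$, run the Newton–Schulz iteration
$$u_0=t,\qquad u_{j+1}=\tfrac12(3u_j-u_j^3).$$
If $u_j\in[0,1]$, then $u_{j+1}\in[0,1]$ and
$$1-u_{j+1}=(1-u_j)^2(1+u_j/2)\le(1-u_j)^{3/2}.$$
Since $u_j$ is odd in $t$, it follows that
$$0\le|t|-tu_j\le|t|\,e^{-(3/2)^j|t|}\le(2/3)^j .$$
Thus $(t+tu_j)/2$ approximates $t_+$ within $(2/3)^j$, using constant width and $O(j)$ layers.

Rescale this block to $[-M,M]$, where $M-1$ bounds the absolute values of all pre-activations of $G$ on $K$. Substitute it for every ReLU unit. Since ReLU is 1-Lipschitz, induction on the layer gives a constant $\Lambda=\Lambda(G,K)\ge2$ such that all errors are at most $\Lambda(2/3)^j$ whenever this number is at most $1$. Taking $j=O(\log(\Lambda/\epsilon))$ gives a square network of size $O(DLj)$ within $\epsilon/2$ of $G$. The claim converts it into the required $\text{DNN}^{[1]}$. ∎
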